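\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:}\ }{\hfill$\Box$\par\medskip}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Da}{D_{\rm aut}}
\newcommand{\Dh}{D_{\rm hyb}}
\newcommand{\uc}{\underline{c}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{The Minimum Delay of a Large Fleet of Short-Range Message Ferries under Uniform Traffic, with and without Relaying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A message ferry is a polling server whose users are rerouted: it serves a message at its source and again at its destination. We determine asymptotically the least mean delay of a fleet of $m$ ferries, over all routes and schedules, including those that know the future. Messages arrive as a Poisson process, with independent uniform sources and destinations in a rectangle of unit area. The ferries have speed $\alpha$, range $r$ and unlimited storage. They do not interfere, and they stop for a fixed time $b$ for each transfer. The load $\rho<1$ is fixed, while $m\to\infty$, $r\sqrt m\to0$ and $\alpha b/r\to0$.

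If messages cannot change ferry, the minimum delay is asymptotic to $\sqrt2/(3r\alpha\sqrt m\,(1-\rho))$. It is attained by cyclic polling routes that are synchronized through a combinatorial design. If messages can change ferry at a base station, we find the limit on the same scale at every load. When all transfers take the same time, relaying lowers the order of the delay for $\rho\le1/2$, saves an explicit constant factor for $1/2<\rho<(\sqrt{33}-3)/4$, and saves nothing to first order at higher loads. For users who need $N\ge3$ services from one ferry, we obtain the order of the minimum delay in the corresponding regime, and the constant to within a factor $1.12$.
\end{abstract}

\section{Introduction}

In a polling system a server travels between the places where users wait, and it does no work while it travels. These places may form a finite set or a continuum. In a polling system with rerouting, a user who has been served at one place needs a further service at another. Sidi, Levy and Fuhrmann \cite{SLF} analyzed rerouting between finitely many queues. Kavitha and Combes \cite{KC} considered several independent reroutings in a mixture of a continuum and a finite set.

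The main application in \cite{KC} is a Ferry based Wireless LAN (FWLAN). Its nodes cannot reach each other directly. A vehicle picks up each message near its source and delivers it near its destination. The paper addresses two design questions. Which route should the ferry follow? Should it work on its own (the autonomous architecture) or with a base station (the hybrid architecture)? Both are studied numerically, for one ferry and a one-parameter family of routes, with the workload as a substitute for the delay.

With many ferries, rerouting becomes the central difficulty. If each user needed only one service, we could divide the area into $m$ districts, one for each ferry. When a message has two ends, the same ferry must pass both of them, in the right order and soon after the message arrives. Otherwise the message has to change ferry. That takes additional transfers, which leave less time for travel and so delay all other messages.

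\medskip
\noindent{\it Our contribution:}

We answer both questions for the mean delay of a large fleet, with no restriction on the policy. We assume independent uniform locations, a short fixed range, short fixed service times, no interference and a fixed load. Section~\ref{sec:model} gives the precise regime.
\begin{itemize}
\item For the autonomous FWLAN we find the minimum delay, with its constant (Theorem~\ref{thm:aut}). Fixed cyclic routes with a timetable attain it. To first order, neither adapting the routes nor knowing future arrivals can improve on them.
\item For the hybrid FWLAN we find the limit on the same scale at every load (Theorem~\ref{thm:hyb}). There are two critical loads. The asymptotically optimal policy that we construct relays almost all messages below the first, an explicit fraction between the two, and none above the second.
\item For users with $N\ge3$ services we show that the autonomous delay is of order $m^{-1/N}/(r\alpha(1-\rho))$. Here we do not find the exact constant. Our bounds differ by less than $12\%$.
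\end{itemize}

The difficulty in the lower bound is that the number of itineraries which a ferry can serve in a time window grows like the $N$-th power of the distance it covers in that window. This is a convex function, so a ferry might gain by alternating periods of fast travel with periods of heavy service. For $N=2$ we prove by Fourier analysis that it cannot. The difficulty in the upper bound is to arrange the routes so that almost no opportunity to carry a message is duplicated by another ferry. We obtain such routes from a matching in a random hypergraph.

\subsection*{Related Work}

Kavitha and Altman \cite{KA} used continuous polling to compare the routes of a single ferry. Zhao, Ammar and Zegura \cite{ZAZ} proposed heuristics for several ferries, with and without relaying, and compared them by simulation.

Bounds for all policies go back to the dynamic traveling repairman problem of Bertsimas and van Ryzin \cite{BvR}. \c{C}elik and Modiano \cite{CM} gave the vehicles a fixed radio range and found the order of the delay in heavy traffic. We use their radio model. Cachon, Cetin and Yu \cite{CCY} recently found the order for one vehicle whose range shrinks. In these three papers each user needs one service.

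The closest work is that of Waisanen, Shah and Dahleh \cite{WSD06,WSD07,WSD08}. They study pickup and delivery by many vehicles that must visit each location exactly. They find the order of the delay within restricted classes of policies, such as separable or batching policies. The gain of order $\sqrt m$ from assigning vehicles to pairs of zones, and the further gain from relaying, appear in their work. We know of no earlier result that gives the exact constant over all policies for a fleet of message ferries, or the load at which relaying ceases to help.

Several of our tools are borrowed. The use of hypergraph matchings to construct approximate designs is due to R\"odl \cite{R}, and we apply the matching theorem of Frankl, R\"odl and Pippenger \cite{FR,PS}. Maekawa \cite{M} used projective planes for a related covering problem that has no timing constraints. Replacing an interaction by a smaller one that can be handled by Fourier analysis is a standard idea in energy minimization \cite{CK}.

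Section~\ref{sec:model} describes the model and states Theorem~\ref{thm:aut}. Section~\ref{sec:fwlan} treats the hybrid FWLAN and states Theorem~\ref{thm:hyb}. Both theorems are proved in Section~\ref{sec:proof}, with three lemmas deferred to the appendices.

\section{Polling with Rerouting by a Fleet}\label{sec:model}

Let $\Delta$ be a fixed rectangle of area $1$, and fix $N\ge2$. The system is empty at time $0$, and users arrive as a Poisson process of rate $\lambda$. Each user has locations $X_1,\dots,X_N$, which are revealed on arrival. All locations are uniform on $\Delta$ and independent of each other and of the arrival times. A user needs one service at each of its locations, in the given order. Its {\it delay} is the time from its arrival to the end of its last service.

There are $m$ ferries, which move in $\Delta$ with speed at most $\alpha$. To give a service, a ferry must stand still for a time $b$ within distance $r$ of the location. A ferry gives one service at a time and has unlimited storage. Different ferries do not interfere. In the {\it autonomous architecture}, all $N$ services of a user are given by the same ferry.

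A {\it policy} is any measurable, possibly randomized, rule that produces a feasible schedule from the whole arrival process, including its future. Its mean delay is
\[
\limsup_{H\to\infty}\frac1{\lambda H}\,E\bigl[\text{sum of the delays of the users arriving in }[0,H]\bigr].
\]
Let $\Da$ be the infimum of the mean delay over all autonomous policies. In a {\it timetable policy}, each ferry repeats a fixed closed route with a fixed period, and each user is assigned on arrival without knowledge of the future.

\medskip
\noindent\underline{\bf Notations:} The load and the natural unit of time are
\[
\rho=\frac{N\lambda b}{m},\qquad \tau=\frac1{2r\alpha\,m^{1/N}}.
\]
We consider any sequence of systems in which
\begin{equation}\label{eq:regime}
\rho\in(0,1)\text{ is fixed},\qquad m\to\infty,\qquad r\,m^{1/N}\to0,\qquad \alpha b/r\to0 .
\end{equation}
The third condition says that crossing $\Delta$ takes much less time than $\tau$. The fourth says that a service takes much less time than crossing the radio range. The three limits may be approached at any relative rates. Put
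\[
c_N=\frac N{N+1}(N!)^{1/N},\qquad \uc_2=c_2=\frac{2\sqrt2}3,\qquad \uc_N=\frac Ne\Bigl(\frac e2\Bigr)^{1/N}\quad(N\ge3).
\]

\subsection{Main Result}

\begin{thm}\label{thm:aut}
Assume \eqref{eq:regime}. If $N=2$, then
\[
\Da\sim\frac{\sqrt2}{3\,r\alpha\sqrt m\,(1-\rho)}.
\]
More generally, for every fixed $N\ge2$,
\begin{equation}\label{eq:main}
c_N+\uc_N\frac{\rho}{1-\rho}\ \le\ \liminf\frac{\Da}\tau\ \le\ \limsup\frac{\Da}\tau\ \le\ \frac{c_N}{1-\rho}.
\end{equation}
The same statements hold if the infimum is taken over timetable policies only.
\end{thm}
\begin{proof} See Section~\ref{sec:proof}. \end{proof}

\subsection{Special Cases}

1) {\it One rerouting.} The case $N=2$ is the FWLAN, and the bounds in \eqref{eq:main} coincide. In the timetable that we construct, $\Delta$ is divided into strips, and almost every ferry cycles through a few of them. Almost every pair of strips lies on exactly two of the main routes. When one of these two ferries is in either strip, the other ferry is in the other strip.

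2) {\it Several reroutings.} The ratio of the bounds in \eqref{eq:main} is at most $c_N/\uc_N$. This is below $1.115$ for $N=3,4$. For $N\ge5$, Stirling's formula gives $(c_N/\uc_N)^N\le0.76\sqrt N<1.12^N$. Hence the ratio is always below $1.12$, and it tends to $1$ as $N\to\infty$.

3) {\it Light load.} For each $N$, both bounds tend to $c_N$ as $\rho\to0$.

\section{Application: Relaying in a Ferry based Wireless LAN}\label{sec:fwlan}

Let $N=2$, and place a base station at a fixed point of $\Delta$. In \cite{KC} the single ferry contacts the base station between pickup and delivery. With several ferries, the base station can also pass the message on.

In our {\it hybrid architecture}, a ferry may deliver a message itself, or deposit it at the base station for another ferry to fetch. A deposit and a fetch each stop and occupy the ferry concerned for a time $\gamma b$, where $\gamma>0$ is fixed. The base station can handle any number of ferries at once. Let $\Dh$ be the infimum of the mean delay over all policies in this architecture. We keep the notation $\rho=2\lambda b/m$.

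Define $\rho_1$, and the positive number $\rho_2$, by
\begin{equation}\label{eq:thresholds}
\rho_1=\frac1{1+\gamma},\qquad \frac{\rho_2(1+\rho_2)}{3-\rho_2}=\rho_1 .
\end{equation}
On $(0,1)$ the function $z(1+z)/(3-z)$ increases from $0$ to $1$ and is smaller than $z$. Thus $\rho_1<\rho_2<1$.

\begin{thm}\label{thm:hyb}
Assume \eqref{eq:regime} with $N=2$. Then
\[
\lim\frac{\Dh}{\tau}=\frac{2\sqrt2}{3}\times
\begin{cases}
0,&\rho\le\rho_1,\\[4pt]
\dfrac{\rho-\rho_1}{\rho_2-\rho_1}\Bigl(\dfrac{\rho_2}{\rho}\Bigr)^{3/2}\dfrac1{1-\rho_2},&\rho_1<\rho<\rho_2,\\[10pt]
\dfrac1{1-\rho},&\rho\ge\rho_2 .
\end{cases}
\]
The limit is the same for timetable policies. It is also unchanged if two ferries may hand over a message directly, each being stopped and occupied for a time $\gamma b$.
\end{thm}
\begin{proof} See Section~\ref{sec:proof}. \end{proof}

The first threshold is the load at which relaying every message would saturate the fleet. Between the thresholds, our policy divides the fleet in two. A fraction $(\rho-\rho_1)/(\rho_2-\rho_1)$ of the ferries deliver directly and work at load $\rho_2$, whatever the value of $\rho$. The others do only relay work and are almost saturated.

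\subsubsection*{Numerical Example}

For $\gamma=1$ we have $\rho_1=1/2$ and $\rho_2=(\sqrt{33}-3)/4\approx0.686$. The two theorems give the following values.
\begin{center}
\begin{tabular}{l|ccccc}
$\rho$&0.50&0.55&0.60&0.65&0.70\\\hline
$\lim\Da/\tau$&1.89&2.10&2.36&2.69&3.14\\
$\lim\Dh/\tau$&0&1.12&1.97&2.63&3.14\\
fraction relayed by our policy&1&0.66&0.39&0.15&0
\end{tabular}
\end{center}

\section{Proof of Theorems \ref{thm:aut} and \ref{thm:hyb}}\label{sec:proof}

The proof has three steps.

\noindent\underline{Step 1) A deterministic inequality:} We describe each service by the distance that its ferry has traveled so far. The total delay then corresponds to a quadratic functional, which we bound from below.

\noindent\underline{Step 2) Discretization:} We show that, up to small errors, the total delay under any policy is at least a value of this functional.

\noindent\underline{Step 3) Timetables:} We construct policies that give the upper bounds.

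\medskip
From now on time is measured in units of $\tau$. Put $\Lambda=\lambda\tau/m$. Users arrive at rate $m\Lambda$, a service lasts $\rho/(N\Lambda)$, and a ferry covers a distance of at most $\alpha\tau$ per unit time. By \eqref{eq:regime},
\begin{equation}\label{eq:scales}
2r\alpha\tau=m^{-1/N},\qquad \alpha\tau\to\infty,\qquad \frac{\alpha\tau}{r\Lambda}=\frac{N\alpha b}{\rho r}\to0 .
\end{equation}
In particular $\Lambda\to\infty$. Define
\[
h(\mu)=\mu^{1+1/N}\Bigl(c_N+\uc_N\frac{\rho\mu}{1-\rho\mu}\Bigr)\quad(0\le\mu<1/\rho),
\qquad h^*(\theta)=\sup_\mu\,\{\theta\mu-h(\mu)\}.
\]
The function $h$ is convex, as one sees by expanding the geometric series. For $N=2$ it equals $c_2\mu^{3/2}/(1-\rho\mu)$.

\subsection{A deterministic inequality}

Let $A>0$, and let $W\ge0$ be a bounded measurable function on $\Omega=\{0\le x_1<\dots<x_N\le A\}$. Write $\ell(x)=x_N-x_1$, and put
\begin{gather*}
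M=\int_\Omega W,\qquad U=\frac12\int_\Omega W^2,\qquad L=\int_\Omega W\ell,\\
S=\frac1N\int_\Omega\int_\Omega W(x)W(y)\,\#\{j:y_j\in[x_1,x_N]\}\,dx\,dy .
\end{gather*}
In Step 2, $W(x)$ will be the density of users who are served at the odometer readings $x_1,\dots,x_N$. Then $U$ accounts for their wait before the first service. The terms $L$ and $\rho S$ account for the travel and for the services that take place while they are on board.

\begin{lemma}\label{lem:key}
With $T=A+\rho M$, we have $U+L+\rho S\ge T\,h(M/T)$.
\end{lemma}

\begin{proof}
We may assume $M>0$. We show that for every $\kappa>0$,
\begin{align}
U+\kappa L&\ge c_N\,M\,(\kappa^{N-1}M/A)^{1/N},\label{eq:travel}\\
U+\kappa AS/M&\ge\uc_N\,M\,(\kappa^{N-1}M/A)^{1/N}.\label{eq:service}
\end{align}
The lemma follows by taking $\kappa=T/A$ and adding these inequalities with the weights $A/T$ and $\rho M/T$.

For $p,q>0$, replace $W(x)$, $A$, $\kappa$ by $pW(x/q)$, $qA$, $p\kappa/q$. Both sides of both inequalities are then multiplied by $p^2q^N$, and $M/A$ is multiplied by $pq^{N-1}$. So we may assume that $\kappa=1$ and $M/A=1/N!$.

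\medskip
\noindent\underline{Proof of \eqref{eq:travel}.} We have $W^2/2+W\ell\ge W-(1-\ell)_+^2/2$. Hence
\[
U+L\ge M-A\int_0^1\frac{(1-\ell)^2}2\,\frac{\ell^{N-2}}{(N-2)!}\,d\ell=M-\frac A{(N+1)!}=\frac{N}{N+1}M,
\]
which is the required bound.

\medskip
\noindent\underline{Proof of \eqref{eq:service} for $N=2$.} Here $M=A/2$, and we must show that $U+2S\ge A/3$. Identify $x\in\Omega$ with the interval $I=[x_1,x_2]$. Suppose that $I$ and $J$ have four distinct endpoints. The number of endpoints of $J$ in $I$, plus the number of endpoints of $I$ in $J$, is $2$ if the intervals meet and $0$ otherwise. By symmetry,
\begin{equation}\label{eq:overlap}
2S=\iint W(I)W(J)\,1_{\{I\cap J\ne\emptyset\}}\,dI\,dJ .
\end{equation}
Replace each interval of length $\ell$, independently, by a uniformly placed subinterval of length $\bar\ell=\min(\ell,1)$. This cannot increase \eqref{eq:overlap}. Under the resulting measure on intervals, let $f(a)$ be the mass of the intervals that contain $a$. Let $g(a)$ be the density of their endpoints, counting both ends. These functions are bounded and supported in $[0,A]$. Counting endpoints as before gives
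\[
2S\ge\int_0^A f(a)g(a)\,da .
\]

We expand in Fourier series on $[0,A]$. Extend $W$ by zero, and for $\omega\in(2\pi/A)\ZZ$ and $\ell>0$ put
\begin{gather*}
w_\omega(\ell)=\frac1A\int_0^A W\Bigl(a-\frac\ell2,\,a+\frac\ell2\Bigr)e^{-i\omega a}\,da,\\
u_\omega(\ell)=\sin\frac{\omega\bar\ell}2\;\sinc\frac{\omega(\ell-\bar\ell)}2,\qquad
v_\omega(\ell)=\cos\frac{\omega\bar\ell}2\;\sinc\frac{\omega(\ell-\bar\ell)}2,
\end{gather*}
where $\sinc z=(\sin z)/z$. The sinc factor is the characteristic function of the random shift of the midpoint. Norms and inner products below are those of $L^2(0,\infty)$. For $\omega\ne0$, the Fourier coefficients of $f$ and $g$ are $(2/\omega)\langle w_\omega,u_\omega\rangle$ and $2\langle w_\omega,v_\omega\rangle$. For $\omega=0$ they are $\int w_0\bar\ell$ and $2\int w_0=1$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\frac{U+2S}A\ge\int_0^\infty\Bigl(\frac{w_0^2}2+w_0\bar\ell\Bigr)d\ell
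+\sum_{\omega\ne0}\Bigl[\frac{\|w_\omega\|^2}2+\frac4\omega\,{\rm Re}\bigl(\langle w_\omega,u_\omega\rangle\overline{\langle w_\omega,v_\omega\rangle}\bigr)\Bigr].
\end{equation}
The integral is at least $\int w_0-\frac12\int(1-\bar\ell)^2=\frac12-\frac16=\frac13$. It remains to show that each bracket is nonnegative.

The brackets for $\omega$ and $-\omega$ are equal, so let $\omega>0$ and drop the subscript. With $t=\|v\|/\|u\|$, the Cauchy--Schwarz inequality gives
\[
4t\,{\rm Re}\bigl(\langle w,u\rangle\overline{\langle w,v\rangle}\bigr)\ge-|\langle w,tu-v\rangle|^2
\ge-2t\bigl(\|u\|\,\|v\|-\langle u,v\rangle\bigr)\|w\|^2 .
\]
Lemma~\ref{lem:trig} in Appendix~A states that $\|u\|\,\|v\|-\langle u,v\rangle\le\omega/4$. The second term of the bracket is therefore at least $-\|w\|^2/2$, as required.

\medskip
\noindent\underline{Proof of \eqref{eq:service} for $N\ge3$.} Let $Y$ be a random point of $\Omega$ with density $W/M$. Let $f$ be the average of its $N$ marginal densities, and let $F$ be the distribution function of $f$. Put $z=A\,E[F(Y_N)-F(Y_1)]/(N-1)$. Then
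\[
U+AS/M=M\Bigl(\tfrac12E[W(Y)]+(N-1)z\Bigr).
\]
For $\beta>0$ consider the function
\[
\phi(x)=(\beta A)^{N-1}e^{-\beta A(F(x_N)-F(x_1))}\prod_{j=1}^Nf(x_j).
\]
The substitution $y_j=F(x_j)$ shows that $\int_\Omega\phi\le1$. By Jensen's inequality, $E\log(W(Y)/M)\ge E\log\phi(Y)$ and $\int f\log f\ge-\log A$. Since $\sum_jE\log f(Y_j)=N\int f\log f$, we obtain
\[
\log E[W(Y)]\ge E\log W(Y)\ge\log(M/A)+(N-1)\log\beta-\beta z .
\]
This holds for every $\beta$, so $z>0$. Taking $\beta=1/z$ gives $E[W(Y)]\,z^{N-1}\ge e^{1-N}M/A$. By the inequality of arithmetic and geometric means,
\[
\tfrac12E[W(Y)]+(N-1)z\ge N\bigl(\tfrac12e^{1-N}M/A\bigr)^{1/N}=\uc_N(M/A)^{1/N}.
\]
This proves \eqref{eq:service}.
\end{proof}

\subsection{Discretization}

Fix $\delta\in(0,1)$ and divide time into slots $[k\delta,(k+1)\delta)$. Give each user the {\it weight} $1/\Lambda$. Weight then arrives at rate $m$, and each service takes time $\rho/N$ per unit weight. The next lemma shows that a ferry gains almost nothing by fitting its path to the arrivals.

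\begin{lemma}\label{lem:net}
For each slot there is an event of probability $1-o(1)$, determined by the arrivals in that slot, on which the following holds. Let $a_1,\dots,a_N\in[0,\delta]$, and let $\Gamma_j$ be any curve in $\Delta$ of length at most $\alpha\tau a_j$. Then the users who arrive in the slot and have $X_j$ within distance $r$ of $\Gamma_j$ for every $j$ have total weight at most $\delta\prod_j(a_j+\delta^2)$.
\end{lemma}
\begin{proof} See Appendix~B. \end{proof}

We call a slot {\it good} if this event occurs.

\begin{lemma}\label{lem:lower}
For every $\theta>0$,
\[
\liminf\frac{\Da}\tau\ge\theta-h^*(\theta),
\]
and, when $N=2$,
\[
\liminf\frac{\Dh}\tau\ge\theta-\max\Bigl\{h^*(\theta),\frac{\theta\rho_1}\rho\Bigr\}.
\]
The second bound also holds if direct handovers are allowed.
\end{lemma}

\begin{proof}
Fix a policy and a horizon $H$ that is a multiple of $\delta$. Let $H'=H+\delta\lceil\theta/\delta\rceil$. The constants in $O(\cdot)$ depend only on $N$, $\rho$, $\gamma$ and $\theta$.

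Call a user {\it quick} if it arrives before $H$ and its delay is less than $\theta$. Quick users leave before $H'$. Let $R$ be the weight of the quick users whose services are not all given by one ferry. In the autonomous case $R=0$, and the terms containing $R$ or $\rho_1$ below are omitted. Each of the other quick users has one ferry $i$, and its services start in some slots $k_1\le\dots\le k_N$. We {\it retain} this user if its arrival slot is good and $k_1<\dots<k_N$. Otherwise we {\it discard} it.

\medskip
\noindent\underline{Discarded users.} By the Cauchy--Schwarz inequality, the expected weight arriving in slots that are not good is $o(1)\,mH$. For a given ferry and a good arrival slot, there are $O(\delta^{1-N})$ possible vectors $(k_1,\dots,k_N)$ with a repeated entry. By Lemma~\ref{lem:net}, each carries weight at most $\delta(2\delta)^N$. There are $m$ ferries and $H/\delta$ arrival slots. So the expected discarded weight is $(O(\delta)+o(1))\,mH$.

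\medskip
\noindent\underline{The function $W$.} Let $\alpha\tau a_{ik}$ be the distance covered by ferry $i$ in slot $k$, for $0\le k<H'/\delta$. Take intervals $J_{ik}$ of lengths $a_{ik}+\delta^2$. Lay them end to end in the lexicographic order of $(i,k)$, so that they fill an interval $[0,A]$.

For $k_1<\dots<k_N$, consider the box $J_{ik_1}\times\dots\times J_{ik_N}$. On this box, let $W$ be the weight of the retained users with indices $(i;k_1,\dots,k_N)$, divided by the volume of the box. Put $W=0$ outside these boxes. Then $M$ is the total retained weight.

Retained users occupy the ferries for a time $\rho$ per unit weight. Users counted in $R$ occupy them for at least $\rho(1+\gamma)=\rho/\rho_1$ per unit weight, whichever kind of handover is used. The fleet has $mH'$ units of time in all. Hence
\begin{equation}\label{eq:budget}
T+(\rho/\rho_1)R\le(1+\delta)mH',\qquad\text{where }T=A+\rho M .
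\end{equation}
We split the delay of a retained user into the {\it wait}, which ends when its first service starts, and the {\it ride}, which is the remainder.

\medskip
\noindent\underline{The wait.} Consider a box of volume $V$. By Lemma~\ref{lem:net}, each arrival slot contributes weight at most $\delta V$ to it. The users of the box whose wait is less than $t$ come from at most $t/\delta+2$ arrival slots. So those with $\text{wait}+2\delta<t$ have weight at most $tV$. The total weight in the box is $WV$. The weighted sum of $\text{wait}+2\delta$ over the box is therefore at least $\int_0^W(W-t)V\,dt=VW^2/2$. Summing over the boxes, the weighted sum of the waits is at least $U-2\delta M$.

\medskip
\noindent\underline{The ride.} Let $s_{ik}=\int W(y)\,\#\{j:y_j\in J_{ik}\}\,dy$. This is the weight of the services of retained users that ferry $i$ starts in slot $k$. All of these services, except possibly the last, also end in that slot. The ferry does not move during them. So for large $m$,
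\[
|J_{ik}|+\frac\rho N\,s_{ik}\le\delta+\delta^2+\frac\rho{N\Lambda}\le\delta(1+2\delta).
\]
Summing over $k_1\le k\le k_N$ gives, for $x$ in the box $(i;k_1,\dots,k_N)$,
\[
\ell(x)+\frac\rho N\int W(y)\,\#\{j:y_j\in[x_1,x_N]\}\,dy\le(k_N-k_1+1)\,\delta(1+2\delta).
\]
Every user of this box has a ride between $(k_N-k_1-1)\delta$ and $\theta$. So the right side is at most that ride plus $O(\delta)$. Integrating against $W(x)$, the weighted sum of the rides is at least $L+\rho S-O(\delta)M$.

\medskip
\noindent\underline{The total delay.} By Lemma~\ref{lem:key}, the weighted sum of $\theta-\text{delay}$ over the retained users is at most
\[
\theta M-T\,h(M/T)+O(\delta)M\le T\,h^*(\theta)+O(\delta)\,mH' .
\]
The other quick users contribute at most $\theta$ per unit weight to this sum, and users who are not quick contribute at most $0$. Using \eqref{eq:budget}, the expected weighted sum of $\theta-\text{delay}$ over all users arriving in $[0,H]$ is at most
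\[
mH'\Bigl(\max\{h^*(\theta),\theta\rho_1/\rho\}+O(\delta)+o(1)\Bigr).
\]
The error terms do not depend on the policy or on $H$. The expected total weight is $mH$. Divide by it and let $H\to\infty$. Then take the infimum over policies, pass to the limit \eqref{eq:regime}, and let $\delta\to0$.
\end{proof}

\subsection{Timetables}

We shall divide $\Delta$ into $n$ strips, numbered by $[n]=\{1,\dots,n\}$. A {\it route} is an injection $g:\ZZ_K\to[n]$. It tells a ferry to sweep the strip $g(s)$ in every slot that is congruent to $s$ modulo $K$. A {\it colour} is an $N$-element subset $\sigma$ of $\ZZ_K$. There are $B=\binom KN$ colours.

\begin{lemma}\label{lem:design}
Fix $K>N$ and $\psi\in(0,1]$, and let $n\to\infty$. One can give each $N$-element subset of $[n]$ a colour or leave it blank, and find a family ${\cal R}$ of $(\psi+o(1))\,n^N/B$ routes, such that:
\begin{enumerate}
\item[(i)] the fraction of blank subsets is $1-\psi+o(1)$, and none is blank if $\psi=1$;
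\item[(ii)] the set $g(\sigma)$ has colour $\sigma$, for every $g\in{\cal R}$ and every colour $\sigma$;
\item[(iii)] for each colour $\sigma$, the restrictions $g|_\sigma$, $g\in{\cal R}$, are distinct maps.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~C. \end{proof}

For a small example with $N=2$ and $K=3$, number seven strips by $\ZZ_7$. Take the $14$ routes $(a,a+1,a+3)$ and $(a,a-1,a-3)$, $a\in\ZZ_7$. Colour a pair of strips $\{0,1\}$, $\{1,2\}$ or $\{0,2\}$ according to whether its difference is $\pm1$, $\pm2$ or $\pm3$. Then (ii) and (iii) hold.

In the next lemma a fraction $\xi$ of the ferries serves a fraction $\psi$ of the users directly.

\begin{lemma}\label{lem:upper}
Let $0<\psi\le1$ and $\rho\psi<\xi<1$. If $\psi=1$, consider the autonomous architecture. If $\psi<1$, consider the hybrid architecture with $N=2$, and assume that $\xi+(1-\psi)\rho/\rho_1<1$. Then the infimum $D$ of the mean delay over timetable policies, in the original time unit, satisfies
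\begin{equation}\label{eq:upper}
\limsup\frac D\tau\le\frac{c_N\,\psi\,(\psi/\xi)^{1/N}}{1-\rho\psi/\xi}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\tilde\rho=\rho\psi/\xi$. Fix $K>N$, and fix $\epsilon>0$ so small that
\begin{equation}\label{eq:slack}
(1+2\epsilon)\tilde\rho<1,\qquad \xi+(1+2\epsilon)(1-\psi)\rho/\rho_1+\epsilon<1 .
\end{equation}
The term with $\rho_1$ is absent when $\psi=1$. Constants may depend on all these fixed parameters.

Suppose that $\Delta$ is cut into $n$ equal parallel strips. A ferry can move to any strip and sweep it, by parallel passes at most $2r$ apart, along a path of length $1/(2rn)+O(1)$. This path comes within $r$ of every point of the strip. By \eqref{eq:scales}, the travel time is at most
\begin{equation}\label{eq:sweep}
m^{1/N}\bigl(1/n+O(r)\bigr).
\end{equation}
We divide the fleet into three groups. A ferry that finishes a slot or a frame early waits until its end.

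\medskip
\noindent\underline{Direct ferries.} Take $n=\lfloor(\xi mB/\psi)^{1/N}\rfloor$ strips and apply Lemma~\ref{lem:design}. Give one ferry to each route. This uses $(\xi+o(1))m$ ferries. The bound \eqref{eq:sweep} tends to $t_K=(\psi/(\xi B))^{1/N}$. Choose the slot length
\[
\delta=\frac{t_K}{1-(1+2\epsilon)\tilde\rho}.
\]
The {\it class} of a user consists of its arrival slot and the ordered list of the strips that contain $X_1,\dots,X_N$. The number of users in a class is Poisson with mean $\nu=m\Lambda\delta/n^N\sim\Lambda\delta\psi/(\xi B)$, which tends to infinity.

For an arrival slot $k$ and a colour $\sigma$, let $s_1<\dots<s_N$ be the slots among $k+1,\dots,k+K$ whose residues lie in $\sigma$. The ferry with route $g$ takes the class $(k;g(s_1),\dots,g(s_N))$. It accepts the first $\lfloor(1+\epsilon)\nu\rfloor$ users of that class and gives them their $j$-th service in slot $s_j$.

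No class is taken twice. Indeed, its set of strips determines $\sigma$ by (ii), and then the class determines $g|_\sigma$, and hence $g$ by (iii). The fraction of the classes taken in each arrival slot is thus $|{\cal R}|B/n^N=\psi+o(1)$. Since $\nu\to\infty$, the expected fraction of their users who are refused is $o(1)$.

In slot $s$ a ferry serves one class for each $k\in\{s-K,\dots,s-1\}$ and each colour containing the residue of $s$. There are $K\binom{K-1}{N-1}=NB$ such classes. Their services take at most
\[
NB(1+\epsilon)\nu\,\frac\rho{N\Lambda}=(1+\epsilon)\tilde\rho\,\delta+o(1).
\]
Together with the sweep, this is at most $(1-\epsilon\tilde\rho)\delta+o(1)$. So the timetable is feasible for large $m$.

An accepted user has delay at most $(s_N-k+1)\delta$. As $\sigma$ ranges over the colours, $\{s_1-k,\dots,s_N-k\}$ ranges over all $N$-element subsets of $[K]$. The average of the largest element of such a subset is $N(K+1)/(N+1)$. Hence the accepted users contribute at most
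\begin{equation}\label{eq:direct}
\psi\,\delta\Bigl(\frac{N(K+1)}{N+1}+1\Bigr)+o(1)
\end{equation}
to the mean delay. We now serve all other users with a contribution $o(1)$.

\medskip
\noindent\underline{Relay ferries (only if $\psi<1$).} The users whose pair of strips is blank form a homogeneous Poisson stream, which carries a fraction $1-\psi+o(1)$ of the traffic. Cut $\Delta$ afresh into $n'=\lfloor m^{3/4}\rfloor$ thin strips. By \eqref{eq:sweep}, sweeping a thin strip and visiting the base station take travel time $o(1)$. Divide each slot into $j$ equal frames. Let $j\to\infty$ so slowly that this travel time is $o(1/j)$ and $\Lambda/j\to\infty$.

Suppose that the blank users with source in a given thin strip form a fraction $\beta$ of all traffic. Give this strip $\lceil(1+2\epsilon)\beta m\rho/(2\rho_1)\rceil$ collecting ferries, and assign each of these users to one of them uniformly at random. Allocate delivering ferries in the same way, using the destinations. In all this takes at most $\bigl((1+2\epsilon)(1-\psi)\rho/\rho_1+o(1)\bigr)m$ ferries.

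The number of users assigned to one such ferry in one frame is Poisson, with mean at most
\[
\nu'=\frac{2\rho_1\Lambda\delta}{(1+2\epsilon)\rho\,j}\to\infty .
\]
Accept a user if it is among the first $\lfloor(1+\epsilon)\nu'\rfloor$ of its frame at both of its ferries. The expected fraction refused is $o(1)$. An accepted user is collected and deposited in the next frame, and is fetched and delivered in the frame after that.

Each user occupies each of its two ferries for a time $\rho/(2\rho_1\Lambda)$. Transfers therefore fill at most a fraction $(1+\epsilon)/(1+2\epsilon)$ of a frame, and the rest suffices for travel. The delay of an accepted user is at most $3\delta/j=o(1)$.

\medskip
\noindent\underline{Reserve ferries.} Call the users not yet accepted {\it exceptional}. They form an expected fraction $\beta_0=o(1)$ of the traffic. Whether a user is exceptional is known on its arrival. It depends only on the arrivals and random choices within its own slot, through a rule that has period $K$.

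Cut $\Delta$ afresh into $\lfloor(\epsilon m/2)^{1/N}\rfloor$ strips. The {\it type} of a user is the ordered list of the strips that contain its locations. Let the exceptional users of type $z$ form an expected fraction $\beta_z$ of all traffic. Give this type $\lceil m\beta_z\rceil$ ferries, and assign each of its exceptional users to one of them uniformly at random. This takes at most $m\beta_0+\epsilon m/2\le\epsilon m$ ferries. By \eqref{eq:slack}, the three groups together use at most $m$ ferries.

A reserve ferry works in frames of length $F$, and sweeps its $N$ strips in order once per frame. By \eqref{eq:sweep}, we can take $F$ to be a constant multiple of $K\delta$ such that travel takes at most $(1-\rho)F/2$. The ferry can then complete $Q=\lfloor(1+\rho)F\Lambda/(2\rho)\rfloor$ users per frame. It takes them in order of arrival from those present when the frame starts.

The numbers $Y$ of users assigned to this ferry in successive frames are independent and identically distributed, with $EY\le F\Lambda$. The number $Z$ of users left over follows the recursion $Z'=(Z+Y-Q)_+$, starting from $0$. Kingman's bound \cite{K} for this recursion gives
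\[
EZ\le\frac{{\rm Var}\,Y}{2(Q-EY)}=O(EY^2/\Lambda).
\]
Let $Y_z$ be the number of exceptional users of type $z$ in a frame. It is at most the number of all arrivals of that type, which is Poisson with mean $O(\Lambda)$. Thus $EY_z^3=O(\Lambda^3)$. There are at most $m$ types, and $\sum_zEY_z=\beta_0mF\Lambda$. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_{\text{ferries}}EY^2\le\sum_zEY_z^2\le\sum_z(EY_z)^{1/2}(EY_z^3)^{1/2}=O\bigl(m\Lambda^2\sqrt{\beta_0}\bigr).
\]
The delay of an exceptional user is at most $2F$, plus $F$ for each frame in which it is left over. By Little's law, these users contribute at most
\[
2F\beta_0+\frac1{m\Lambda}\sum_{\text{ferries}}EZ=O(\sqrt{\beta_0})=o(1)
\]
to the mean delay.

\medskip
So the mean delay is bounded by \eqref{eq:direct}. Let $\epsilon\to0$ and $K\to\infty$. Since $Kt_K\to(N!\,\psi/\xi)^{1/N}$, we obtain \eqref{eq:upper}.
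\end{proof}

\subsection{Final Step}

\noindent\underline{\bf Theorem \ref{thm:aut}:} Take $\theta=h'(1)$ in Lemma~\ref{lem:lower}. By convexity, $\theta-h^*(\theta)=h(1)$, which is the lower bound in \eqref{eq:main}. The upper bound follows from Lemma~\ref{lem:upper} with $\psi=1$ and $\xi\uparrow1$. For $N=2$ both bounds equal $c_2/(1-\rho)$. \hfill$\Box$

\medskip
\noindent\underline{\bf Theorem \ref{thm:hyb}:} Let $0<\mu<1/\rho$, $z=\rho\mu$ and $\theta=h'(\mu)$. We have $\mu h'(\mu)/h(\mu)=(3-z)/(2(1-z))$, and so
\[
h^*(\theta)=\theta\mu-h(\mu)=\frac\theta\rho\cdot\frac{z(1+z)}{3-z}.
\]
By \eqref{eq:thresholds}, $h^*(\theta)\ge\theta\rho_1/\rho$ whenever $z\ge\rho_2$, with equality at $z=\rho_2$.

If $\rho\ge\rho_2$, take $\mu=1$. Lemma~\ref{lem:lower} gives the lower bound $h(1)$, and the autonomous timetables of Theorem~\ref{thm:aut} attain it.

If $\rho_1<\rho<\rho_2$, take $\mu=\rho_2/\rho$ and put $\xi_0=(\rho-\rho_1)/(\rho_2-\rho_1)$. Then $h(\mu)=\theta(\rho_2-\rho_1)/\rho$. Lemma~\ref{lem:lower} gives the lower bound
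\[
\theta(1-\rho_1/\rho)=\xi_0\,h(\rho_2/\rho),
\]
which is the value in the theorem. For the upper bound put $\psi=\xi_0\rho_2/\rho$. Then $\xi_0+(1-\psi)\rho/\rho_1=1$, so $\psi<1$, and $\rho\psi<\xi_0$. Lemma~\ref{lem:upper} with $\xi\uparrow\xi_0$ gives the same value.

If $\rho\le\rho_1$, apply Lemma~\ref{lem:upper} with $0<\psi<1$ and $\xi=\psi(1+\rho)/2$. Its conditions hold because $\rho\psi<\xi<\psi$. The right side of \eqref{eq:upper} is a constant multiple of $\psi$, and we let $\psi\to0$. \hfill$\Box$

\section{Conclusion}

For uniform traffic in the regime \eqref{eq:regime}, we have determined the minimum delay of a fleet of message ferries on the scale $1/(r\alpha\sqrt m)$, in both architectures. Suitably synchronized polling routes do as well as any policy, to first order. Relaying is a first-order gain exactly when the load is below $\rho_2$.

For $N\ge3$ we expect the upper bound in \eqref{eq:main} to be the limit, but we have not proved this. It would suffice to prove \eqref{eq:service} with $c_N$ in place of $\uc_N$. We have also not determined the smaller order of the hybrid delay for $\rho\le\rho_1$. The non-uniform locations and distance-dependent data rates allowed in \cite{KC} remain to be treated for a fleet.

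\section*{Appendix A: A trigonometric inequality}

\begin{lemma}\label{lem:trig}
For every $\omega>0$, the functions $u_\omega$, $v_\omega$ in the proof of Lemma~\ref{lem:key} satisfy $\|u_\omega\|\,\|v_\omega\|-\langle u_\omega,v_\omega\rangle\le\omega/4$.
\end{lemma}

\begin{proof}
Put $p=\sin\omega+\pi\cos\omega$ and $q=\pi\sin\omega-\cos\omega$, so that $p^2+q^2=1+\pi^2$. Split the integrals at $\ell=1$ and use $\int_0^\infty\sinc^2(\omega y/2)\,dy=\pi/\omega$. This gives
\[
2\omega\|u_\omega\|^2=\omega+\pi-p,\qquad 2\omega\|v_\omega\|^2=\omega+\pi+p,\qquad 2\omega\langle u_\omega,v_\omega\rangle=1+q .
\]
So we must show that $\sqrt{(\omega+\pi)^2-p^2}\le1+q+\omega^2/2$. The right side is positive, because $q\ge-1$ for $\omega\le\pi$ and $q>-3.3$ always. After squaring, the claim becomes
\begin{equation}\label{eq:trig}
q(\omega)\ge G(\omega):=\frac{2\pi\omega-2-\omega^4/4}{2+\omega^2}.
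\end{equation}

Let $\omega\le2$. The bounds $\sin\omega\ge\omega-\omega^3/6$ and $\cos\omega\le1-\omega^2/2+\omega^4/24$ give $(2+\omega^2)\sin\omega\ge2\omega$ and $(2+\omega^2)\cos\omega\le2$. Together these imply \eqref{eq:trig}.

The function $G$ decreases on $[2,\infty)$, since $(2+\omega^2)^2G'=2(2-\omega^2)(\pi+\omega)-\omega^5/2$. The function $q$ decreases on $[2,4.7]$, since $q'=p$ is negative between its zeros $\pi-\arctan\pi<2$ and $2\pi-\arctan\pi>5$. Their values, rounded to three decimals, are as follows.
\begin{center}\small
\begin{tabular}{c|rrrrrrrr}
$\omega$&$2$&$3$&$3.5$&$3.8$&$4$&$4.2$&$4.4$&$4.7$\\\hline
$q$&$3.273$&$1.433$&$-0.166$&$-1.131$&$-1.724$&$-2.248$&$-2.682$&$-3.129$\\
$G$&$1.094$&$-0.309$&$-1.230$&$-1.840$&$-2.270$&$-2.719$&$-3.186$&$-3.921$
\end{tabular}
\end{center}
For any two consecutive columns, the value of $q$ in the right column exceeds the value of $G$ in the left column. By monotonicity, \eqref{eq:trig} holds on $[2,4.7]$. For $\omega\ge4.7$ we have $q>-3.3>G$.
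\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem:net}}

Put $\eta=\delta/12$. Let $\Gamma$ be a curve of length at most $\alpha\tau a$, where $a\le\delta$. Take the points of $\Gamma$ at arc lengths $0,\eta r,2\eta r,\dots$, and round each to a nearest point of the grid $\eta r\ZZ^2$. Let $\Sigma$ be the union of the discs of radius $(1+2\eta)r$ around the rounded points.

The set $\Sigma$ contains the $r$-neighbourhood of $\Gamma$ and lies in its $(1+3\eta)r$-neighbourhood. The $s$-neighbourhood of a curve of length $l$ has area at most $2sl+\pi s^2$. By \eqref{eq:scales}, for large $m$,
\[
|\Sigma|\le m^{-1/N}\bigl((1+3\eta)a+o(1)\bigr)\le m^{-1/N}(a+\delta^2/2).
\]
There are $O(r^{-2})$ choices for the first rounded point and at most $25$ for each later one. So the number of possible sets $\Sigma$ is $\exp(O(\alpha\tau/r))$. By \eqref{eq:scales} this is $e^{o(\Lambda)}$.

Fix $N$ such sets $\Sigma_1,\dots,\Sigma_N$. The number of users who arrive in the slot with $X_j\in\Sigma_j$ for all $j$ is Poisson. Its mean is at most $m\Lambda\delta\prod_j|\Sigma_j|\le2^N\Lambda$. By Chernoff's bound, it exceeds its mean by more than $\Lambda\delta(\delta^2/2)^N$ with probability at most $e^{-c\Lambda}$, where $c>0$ depends only on $\delta$ and $N$.

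By the union bound, with probability $1-o(1)$ this happens for no $N$-tuple of sets. On that event the weight in the lemma is at most
\[
\delta\prod_j(a_j+\delta^2/2)+\delta(\delta^2/2)^N\le\delta\prod_j(a_j+\delta^2).
\]
This proves the lemma. \hfill$\Box$

\section*{Appendix C: Proof of Lemma \ref{lem:design}}

We use the following theorem of Frankl, R\"odl and Pippenger \cite{FR,PS}. {\it Fix $B\ge2$, and consider a sequence of $B$-uniform hypergraphs. Suppose that every vertex lies in $(1+o(1))d$ edges, where $d\to\infty$, and that every two vertices lie together in $o(d)$ edges, both uniformly over the vertices. Then there is a family of disjoint edges that covers a fraction $1-o(1)$ of the vertices.}

Put $p=\psi/B$. Treat the $N$-element subsets of $[n]$ independently. Each receives any given colour with probability $p$, and is left blank with probability $1-\psi$. Property (i) holds with probability tending to $1$.

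Define a hypergraph as follows. Its vertices are the injections $v:\sigma\to[n]$ such that $\sigma$ is a colour and the image of $v$ has colour $\sigma$. Each coloured subset gives $N!$ vertices, so there are $(\psi+o(1))n^N$ vertices. Each route $g$ that satisfies (ii) gives an edge, which consists of the $B$ restrictions $g|_\sigma$. Put $d=p^{B-1}n^{K-N}$.

Two distinct vertices with the same domain lie in no common edge. Two vertices with different domains prescribe at least $N+1$ values of $g$. They therefore lie in at most $n^{K-N-1}=o(d)$ common edges.

For any injection $v:\sigma\to[n]$, let $d(v)$ count the routes $g$ that extend $v$ and for which $g(\sigma')$ has colour $\sigma'$ for every $\sigma'\ne\sigma$. If $v$ is a vertex, this is its degree. For each route the sets $g(\sigma')$ are distinct, so $E\,d(v)=(1+o(1))d$.

Consider a subset with exactly $j\ge1$ elements outside the image of $v$. Changing its colour changes $d(v)$ by $O(n^{K-N-j})$, and there are $O(n^j)$ such subsets. The squares of these changes sum to $O(n^{2(K-N)-1})$. The bounded differences inequality \cite{McD} gives
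\[
P\bigl(|d(v)-E\,d(v)|>n^{K-N-1/4}\bigr)\le2e^{-c\sqrt n}
\]
for a constant $c>0$. There are $O(n^N)$ injections $v$. So with probability tending to $1$, all degrees are $(1+o(1))d$.

Fix a colouring with these properties. The matching theorem gives $(\psi+o(1))n^N/B$ disjoint edges. Let ${\cal R}$ be the corresponding family of routes. Property (ii) holds by the definition of an edge, and (iii) holds because the edges are disjoint. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BvR} D. J. Bertsimas and G. van Ryzin. A stochastic and dynamic vehicle routing problem in the Euclidean plane. {\it Operations Research} 39, 1991.

\bibitem{CCY} G. P. Cachon, B. Cetin and S. H. Yu. Service location flexibility in dynamic vehicle routing. arXiv:2611.31596, 2026.

\bibitem{CM} G. D. \c{C}elik and E. Modiano. Dynamic vehicle routing for data gathering in wireless networks. {\it IEEE Conference on Decision and Control}, 2010. arXiv:1008.4629.

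\bibitem{CK} H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. {\it Journal of the American Mathematical Society} 20, 2007.

\bibitem{FR} P. Frankl and V. R\"odl. Near perfect coverings in graphs and hypergraphs. {\it European Journal of Combinatorics} 6, 1985.

\bibitem{KA} V. Kavitha and E. Altman. Continuous polling models and application to ferry assisted WLAN. {\it Annals of Operations Research} 198, 2012.

\bibitem{KC} V. Kavitha and R. Combes. Mixed polling with rerouting and applications. arXiv:1309.1365, 2013.

\bibitem{K} J. F. C. Kingman. Some inequalities for the queue GI/G/1. {\it Biometrika} 49, 1962.

\bibitem{M} M. Maekawa. A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. {\it ACM Transactions on Computer Systems} 3, 1985.

\bibitem{McD} C. McDiarmid. On the method of bounded differences. In {\it Surveys in Combinatorics}, Cambridge University Press, 1989.

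\bibitem{PS} N. Pippenger and J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. {\it Journal of Combinatorial Theory, Series A} 51, 1989.

\bibitem{R} V. R\"odl. On a packing and covering problem. {\it European Journal of Combinatorics} 6, 1985.

\bibitem{SLF} M. Sidi, H. Levy and S. W. Fuhrmann. A queueing network with a single cyclically roving server. {\it Queueing Systems} 11, 1992.

\bibitem{WSD06} H. A. Waisanen, D. Shah and M. A. Dahleh. Minimal delay in controlled mobile relay networks. {\it IEEE Conference on Decision and Control}, 2006.

\bibitem{WSD07} H. A. Waisanen, D. Shah and M. A. Dahleh. Fundamental performance limits for multi-stage vehicle routing problems. Manuscript, MIT, 2007.

\bibitem{WSD08} H. A. Waisanen, D. Shah and M. A. Dahleh. A dynamic pickup and delivery problem in mobile networks under information constraints. {\it IEEE Transactions on Automatic Control} 53, 2008.

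\bibitem{ZAZ} W. Zhao, M. Ammar and E. Zegura. Controlling the mobility of multiple data transport ferries in a delay-tolerant network. {\it IEEE INFOCOM}, 2005.

\end{thebibliography}

\end{document}
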